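# Sharp Bounds on the Delay of Krylov Solvers Caused by Tuning and Other Low-Rank Modifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how far a modification of rank $r$, made to a matrix or to its preconditioner, can delay a Krylov solver in exact arithmetic. Suppose that the unmodified system is solved to a given tolerance in $N$ iterations for every right hand side. If both matrices are Hermitian positive definite and the smallest eigenvalue does not decrease, we find the largest possible new iteration count exactly, for all $N$ and $r$. For $r=1$ it is $N\log_2N+O(N)$. Thus the rule that a rank-one update at most doubles the count, which holds for exact termination, fails at every positive tolerance. For a normal matrix, in particular a Hermitian indefinite one, and an arbitrary modification of rank $r$, we show that $O(rN\log 2N)$ iterations suffice, provided that the tolerance is at most $1/2$ and the norm of the inverse grows by a bounded factor. This order is sharp, and the bound does not involve the dimension, the condition number or the distribution of the eigenvalues. Without normality, the sharp order for ideal GMRES at a fixed tolerance and bounded condition numbers is $rN^2$. We apply the results to the tuned preconditioner of Freitag and Spence for inexact inverse iteration.

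**Key words.** Conjugate gradients, MINRES, GMRES, low-rank modification, interlacing, tuned preconditioner.

**AMS subject classifications.** Primary 65F10, Secondary 65F08, 65F15, 30C10.

## 1 Introduction

We consider two nonsingular matrices $B,\widetilde B\in\mathbb C^{n\times n}$ with

$$\operatorname{rank}(\widetilde B-B)\le r,\qquad r\ge1, \tag{1}$$

and ask how many iterations a Krylov solver can need for $\widetilde B$, given the number that it needs for $B$.

The question arises in inexact inverse iteration, where systems $(A-\sigma I)y=x$ are solved by preconditioned MINRES and $x$ approximates an eigenvector of a Hermitian positive definite matrix $A$. Freitag and Spence [8] replace a given preconditioner $P$ by the *tuned* preconditioner

$$P_x=P+\frac{uu^*}{u^*x},\qquad u=(A-P)x, \tag{2}$$

which satisfies $P_xx=Ax$. This turns the right hand side into an approximate eigenvector of the preconditioned matrix. The benefit is real only if (2) does not spoil the preconditioner. To address this, they prove that the tuned and untuned spectra interlace, and they compare the condition numbers. However, a condition number says little about a preconditioner that works by clustering eigenvalues, and interlacing allows a new eigenvalue in every gap between clusters. The same difficulty occurs with quasi-Newton updates of preconditioners [3] and with deflated Newton methods [7].

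Call $p$ a *residual polynomial* if $p(0)=1$, and for $0<\varepsilon<1$ put

$$k(B,\varepsilon)=\min\{\deg p:\ p(0)=1,\ \|p(B)\|\le\varepsilon\}. \tag{3}$$

For normal $B$ this is exactly the number of GMRES iterations (MINRES iterations if $B$ is Hermitian) needed to reduce the residual by $\varepsilon$ for the worst right hand side [10]. For positive definite $B$ it is also the worst-case count of conjugate gradients in the energy norm [9]. In general it is the count of ideal GMRES [12], an upper bound for that of GMRES.

Several special cases are understood. If $B=I$, then $r+1$ iterations suffice for $\widetilde B$. There are bounds for a cluster or an interval with outlying eigenvalues [1], [5], and for $B$ close to $I$ [6]. Nevanlinna and Hyvönen [14], [15], [16] derive bounds that are insensitive to low-rank perturbations by treating the resolvent as a meromorphic function. Blechta [4] proves that linear convergence of GMRES is stable under compact perturbations. The result closest to ours is due to Farrell [7]. If $B$ is diagonalisable with $N$ distinct eigenvalues, then $\widetilde B$ has at most $(r+1)N$, and a rank-one update at most doubles the number of steps to *exact termination*. To our knowledge, no sharp comparison of the two counts at a positive tolerance has been available for general spectra.

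We give such a comparison. Write $N=k(B,\varepsilon)$ and

$$\theta=\max\{1,\ \|\widetilde B^{-1}\|/\|B^{-1}\|\}. \tag{4}$$

If both matrices are Hermitian positive definite and $\theta=1$, the largest possible value of $k(\widetilde B,\varepsilon)$ is an explicit integer $D_r(N)$ that does not depend on $\varepsilon$ (Theorem 3.1). It has order $rN\log 2N$, and

$$D_1(N)=N\lceil\log_2N\rceil+2N-2^{\lceil\log_2N\rceil}+1. \tag{5}$$

If $B$ is normal, $\widetilde B$ is any nonsingular matrix satisfying (1), and $\varepsilon\le1/2$, then

$$k(\widetilde B,\varepsilon)\le C\,rN\left(\log 2N+\frac{\log\theta}{\log(1/\varepsilon)}\right) \tag{6}$$

with an absolute constant $C$ (Theorem 4.1). If $B$ is not normal, the count (3) can grow quadratically in $N$, even for well conditioned matrices (Theorem 5.1).

Section 2 collects two elementary tools. Section 3 treats the positive definite case, and shows that the logarithm already appears for arbitrarily small modifications and condition numbers polynomial in $N$. In Section 4 we prove (6), and in Section 5 we treat nonnormal matrices. Section 6 returns to the tuned preconditioner, and Section 7 summarises the results.

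We assume exact arithmetic. The norm is the 2-norm, $\operatorname{cond}(B)=\|B\|\|B^{-1}\|$, and $\log^+t=\max\{0,\log t\}$. The letter $C$ denotes absolute constants, which may differ between occurrences.

## 2 Interpolation and interlacing

Our lower bounds in the Hermitian case use the following standard interpolation argument (compare [9]).

**Lemma 2.1.** *Let $X$ be a set of $D$ distinct eigenvalues of a nonsingular Hermitian matrix $B$, and put*

$$\ell_x=\prod_{x'\in X\setminus\{x\}}\Big(1-\frac{x}{x'}\Big)^{-1},\qquad \Lambda=\sum_{x\in X}|\ell_x| .$$

*Then $\sum_x\ell_x=1$, and there is a unit vector $b$ with $\|q(B)b\|\ge1/\Lambda$ for every residual polynomial $q$ of degree less than $D$. In particular, $k(B,\delta)\ge D$ if $\delta<1/\Lambda$.*

*Proof.* Lagrange interpolation gives $1=q(0)=\sum_x\ell_xq(x)$, and $q=1$ gives the first claim. Let $b$ have the component $(|\ell_x|/\Lambda)^{1/2}$ along a unit eigenvector for each $x\in X$. By the Cauchy–Schwarz inequality, $1\le\Lambda\|q(B)b\|$. $\square$

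The next lemma contains all that we need about interlacing.

**Lemma 2.2.** *(a) Let $B,\widetilde B$ be Hermitian and satisfy (1). An open interval that contains no eigenvalue of $B$ contains at most $r$ eigenvalues of $\widetilde B$.*

*(b) If $z_1<\xi_1<z_2<\dots<z_N<\xi_N$, there is a real vector $v$ such that $\operatorname{diag}(z_1,\dots,z_N)+vv^*$ has the eigenvalues $\xi_1,\dots,\xi_N$.*

*Proof.* For (a) it is enough to consider a bounded interval $(c-\rho,c+\rho)$. If it contained more than $r$ eigenvalues of $\widetilde B$, their eigenvectors would span a space containing a unit vector $w$ with $Bw=\widetilde Bw$. Then $\|(B-cI)w\|<\rho$, which is impossible. Part (b) is classical [13, Section 4.3]. $\square$

## 3 The positive definite case

For fixed $r$ define integers $d_j$ and $D_r(j)$ by

$$d_1=1,\qquad D_r(j)=\sum_{l=1}^j(d_l+r),\qquad d_{j+1}=\Big\lceil\frac{D_r(j)}{j}\Big\rceil . \tag{7}$$

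**Lemma 3.1.** *The sequence $d_j$ is nondecreasing, formula (5) holds, and with $H_N=\sum_{j\le N}1/j$,*

$$N+rNH_N\le D_r(N)\le(r+1)NH_N .$$

*Proof.* The averages $a_j=D_r(j)/j$ satisfy $a_1=r+1$ and

$$a_{j+1}-a_j=\frac{r+\lceil a_j\rceil-a_j}{j+1}\in\Big[\frac r{j+1},\frac{r+1}{j+1}\Big).$$

This gives the monotonicity and the two bounds.

We prove (5) by induction, the case $N=1$ being clear. Suppose that it holds for $j$, and put $t=\lceil\log_2j\rceil$. Then $a_j=t+2-(2^t-1)/j$. Hence $d_{j+1}=t+1$ if $j<2^t$, and $d_{j+1}=t+2$ if $j=2^t$. In both cases, adding $d_{j+1}+1$ to $D_1(j)$ gives (5) for $j+1$. $\square$

### 3.1 The exact worst case

**Theorem 3.1 (Exact delay).** *Let $0<\varepsilon<1$.*

*(a) Let $B,\widetilde B$ be Hermitian positive definite, satisfy (1), and have $\lambda_{\min}(\widetilde B)\ge\lambda_{\min}(B)$. If $N=k(B,\varepsilon)$, then $k(\widetilde B,\varepsilon)\le D_r(N)$.*

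*(b) For all $N,r\ge1$ and $\varepsilon\le\delta<1$ there are real symmetric positive definite matrices $B\le\widetilde B$ satisfying (1) with*

$$k(B,\varepsilon)=N,\qquad k(\widetilde B,\delta)=k(\widetilde B,\varepsilon)=D_r(N).$$

Since $\delta$ may be close to $1$, the solver in (b) can make almost no progress before step $D_r(N)$.

*Proof of (a).* Let $p(x)=\prod_{j=1}^N(1-xy_j)$ satisfy $\|p(B)\|\le\varepsilon$. Replacing $y_j$ by the nearest point of $[1/\lambda_{\max}(B),1/\lambda_{\min}(B)]$ does not increase $|1/\lambda-y_j|$ for any eigenvalue $\lambda$ of $B$. We may therefore assume that the zeros $z_j=1/y_j$ are real, with

$$\lambda_{\min}(B)\le z_1\le\dots\le z_N .$$

On $[\lambda_{\min}(B),z_1]$ the polynomial $p$ decreases to zero, so $|p|\le\varepsilon$ there. Put $z_{N+1}=\infty$. Since $\log|p|$ is concave between zeros, each set

$$J_j=\{x\in(z_j,z_{j+1}):|p(x)|>\varepsilon\}$$

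is an open interval, possibly empty. It contains no eigenvalue of $B$, and so by Lemma 2.2 it contains at most $r$ eigenvalues of $\widetilde B$. Define

$$q(x)=\prod_{j=1}^N\Big[\Big(1-\frac x{z_j}\Big)^{d_j}\prod_{\xi\in J_j\cap\operatorname{spec}(\widetilde B)}\Big(1-\frac x\xi\Big)\Big].$$

This is a residual polynomial of degree at most $D_r(N)$. It vanishes at every eigenvalue of $\widetilde B$ at which $|p|>\varepsilon$. It remains to show that $|q(x)|\le\varepsilon$ whenever $x>0$ and $0<|p(x)|\le\varepsilon$.

Put $s_j=\log|1-x/z_j|$, and let $\nu$ be the number of zeros with $z_j<x/2$. Then $s_1\ge\dots\ge s_\nu>0$, and $s_j\le0$ for $j>\nu$. Also $\nu<N$, because $\sum_js_j<0$. For $\xi>z_j$ we have $\log|1-x/\xi|\le\max\{0,s_j\}$. Hence

$$\log|q(x)|\le\sum_{j\le\nu}(d_j+r)s_j+\sum_{j>\nu}d_js_j .$$

In the first sum the weights are nondecreasing and the $s_j$ are nonincreasing. If $\nu\ge1$, Chebyshev's sum inequality bounds it by

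$$\frac{D_r(\nu)}{\nu}\sum_{j\le\nu}s_j\le d_{\nu+1}\sum_{j\le\nu}s_j .$$

The second sum is at most $d_{\nu+1}\sum_{j>\nu}s_j$. Therefore $|q(x)|\le|p(x)|^{d_{\nu+1}}\le\varepsilon$. $\square$

*Proof of (b).* We construct a set $X$ of $D_r(N)$ nodes in $N$ stages. Stage $j$ has a centre $z_j$, and contributes $d_j$ *inner* nodes and $r$ *outer* nodes $\xi_{j,1},\dots,\xi_{j,r}$. After each stage we require

$$\sum_{x\in X\setminus\{1\}}|\ell_x|<\tfrac12(\delta^{-1}-1). \tag{8}$$

Stage 1 has the inner node $z_1=1$ and the outer nodes $\xi_{1,i}=iY$. Their coefficients $\ell_{iY}$ are $O(1/Y)$, so (8) holds for large $Y$.

At stage $j\ge2$ put $w_j=z_j^{-(j-1)}/\log z_j$. Take the inner nodes $z_j(1+lw_j)$, $0\le l<d_j$, and the outer nodes $\xi_{j,i}=(1+i)z_j$. Let $z_j\to\infty$ with the earlier nodes fixed. The coefficients of the earlier nodes tend to their previous values. Those of the new outer nodes are $O(z_j^{-D_r(j-1)})$. Those of the new inner nodes are

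$$O\big(w_j^{-(d_j-1)}z_j^{-D_r(j-1)}\big)=O\big(z_j^{(j-1)(d_j-1)-D_r(j-1)}(\log z_j)^{d_j-1}\big).$$

By (7) the exponent of $z_j$ is negative. Thus (8) persists for large $z_j$.

At a new inner node $x$ we also have

$$\prod_{l\le j}|1-x/z_l|=O(w_jz_j^{j-1})=O(1/\log z_j).$$

Choose $z_j$ larger than all earlier nodes, and so large that (8) holds and this product is at most $\varepsilon$. Later centres contribute factors in $(0,1)$. Consequently $p(x)=\prod_{j\le N}(1-x/z_j)$ satisfies $|p|\le\varepsilon$ at all inner nodes.

Let $Z=\operatorname{diag}(z_1,\dots,z_N)$, and let $Z_0$ be the diagonal matrix of the inner nodes. By Lemma 2.2(b), choose $v_i$ so that $Z+v_iv_i^*$ has the eigenvalues $\xi_{1,i},\dots,\xi_{N,i}$. Put

$$B=Z_0\oplus\bigoplus_{i=1}^rZ,\qquad \widetilde B=Z_0\oplus\bigoplus_{i=1}^r(Z+v_iv_i^*).$$

Then $k(B,\varepsilon)\le N$, and the spectrum of $\widetilde B$ is $X$. From (8) and $\sum\ell_x=1$ we obtain $\Lambda<1/\delta$. Lemma 2.1 and part (a) give

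$$D_r(N)\le k(\widetilde B,\delta)\le k(\widetilde B,\varepsilon)\le D_r(k(B,\varepsilon))\le D_r(N).$$

Equality holds throughout, and $k(B,\varepsilon)=N$ because $D_r$ is strictly increasing. $\square$

**Example 3.1.** Doubling fails already for $N=2$, where $D_1(2)=5$. Let $B$ have the eigenvalues $1,\,1,\,10^6,\,10^6,\,10^6+10^{-2}$. The polynomial $(1-x)(1-10^{-6}x)$ shows that two iterations reduce every residual by a factor of $100$. By Lemma 2.2(b), a rank-one update produces the eigenvalues $1,\,10,\,10^6,\,10^6+10^{-2},\,2\cdot10^6$. For these $\Lambda<1.25$. So there is a right hand side for which four MINRES iterations leave more than $80\%$ of the residual.

The examples exploit the fact, familiar from the study of rounding errors [11], that a tight cluster need not behave like a single eigenvalue. A zero placed at a new eigenvalue enlarges the residual polynomial on the clusters above it. These clusters then need additional zeros, which in turn enlarge the polynomial further up.

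### 3.2 Small modifications and moderate condition numbers

The eigenvalues in the last proof grow very rapidly. The logarithm does not depend on this.

**Theorem 3.2.** *For $\varepsilon,\eta\in(0,1)$ there is a number $a=a(\varepsilon,\eta)$ with the following property. For infinitely many $N$ there are real symmetric positive definite matrices with $\operatorname{rank}(\widetilde B-B)=1$ and*

$$B\le\widetilde B\le(1+\eta)B,\qquad \operatorname{cond}(B)\le2N^a,$$

$$k(B,\varepsilon)\le N,\qquad k(\widetilde B,\tfrac12)\ge\tfrac15N\log_2N .$$

*Proof.* Fix $m\ge1$. The number $M\ge64$ will be chosen large, depending only on $\varepsilon$ and $\eta$. Constants in $O(\cdot)$ are absolute.

For $0\le i\le m$, group $i$ consists of the $n_i=16^i$ centres $M^i(1+l/n_i)$, $0\le l<n_i$. Let $N=\sum_in_i$, and let $p$ be the residual polynomial with a simple zero at each centre. For a centre $z$ in group $i\ge1$, let $S_h$ be the sum of $\log|1-z/z'|$ over the centres $z'\ne z$ in group $h$. Then

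$$S_h=\begin{cases}n_h\big((i-h)\log M+O(1)\big),&h<i,\\ O(n_i),&h=i,\\ O(n_hM^{i-h}),&h>i.\end{cases}$$

For $h=i$ we have used that the product of the factors lies between $1$ and $l!\,(n_i-1-l)!/(2n_i)^{n_i-1}\ge(4e)^{-n_i}$.

Put $\Pi_z=\exp\sum_hS_h$. Since $\sum_{t=1}^i(2-t)t\,16^{-t}\ge1/17$, we obtain

$$\log\Pi_z\ge n_i\Big(\frac{\log M}{16}-C\Big),\qquad \sum_h(2+h-i)S_h\ge n_i\Big(\frac{\log M}{17}-C\Big). \tag{9}$$

Attach to $z$ the $i$ inner nodes $z(1+lw_z/i)$, $0\le l<i$, and one outer node $z(1+\eta_i)$, where

$$w_z=c\,\varepsilon/\Pi_z,\qquad \eta_i=\eta\,n_i^{-3},$$

and $c\le1$ is a small absolute constant. By (9), $w_z\le\eta_i/2$ for large $M$. Group $0$ has only the inner node $1$, and we put $\eta_0=0$. Thus each centre in group $h$ carries $h+1$ nodes.

Let $x$ be a node of $z$, and let $x'$ be a node of another centre $z'$, in group $h$. Replacing $x,x'$ by $z,z'$ changes $\log|1-x/x'|$ by at most

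$$2(\eta_i+\eta_h)\,\frac{z}{|z-z'|}.$$

The last quotient is at most $2$, $2n_i$ and $4M^{i-h}$ for $h<i$, $h=i$ and $h>i$ respectively. Hence the moduli of these changes, summed over all $x'$, are $O(1)$. In particular $|p(x)|\le Cw_z\Pi_z$ at an inner node, and we fix $c$ so that this is at most $\varepsilon$.

The product of $|1-x/x'|$ over the other nodes of the same centre $z$ is at least $(w_z/2i)^{i-1}\eta_i/4$. Using (9),

$$\begin{aligned}\log|\ell_x|&\le(i-1)\log\frac{2i\,\Pi_z}{c\,\varepsilon}+\log\frac4{\eta_i}-\sum_h(h+1)S_h+C\\&=-\sum_h(2+h-i)S_h+(i-1)\log\frac{2i}{c\,\varepsilon}+\log\frac4{\eta_i}+C\\&\le-n_i\Big(\frac{\log M}{17}-C_{\varepsilon,\eta}\Big),\end{aligned}$$

where $C_{\varepsilon,\eta}$ depends only on $\varepsilon$ and $\eta$. For large $M$, independently of $m$, it follows that $\sum_{x\ne1}|\ell_x|<1/2$, and so $\Lambda<2$.

Let $Z$ be the diagonal matrix of the centres in the groups $i\ge1$, and $Z_0$ that of all inner nodes. Put $B=Z_0\oplus Z$ and $\widetilde B=Z_0\oplus(Z+vv^*)$, where the eigenvalues of $Z+vv^*$ are the outer nodes. Then $k(B,\varepsilon)\le N$ and $\operatorname{cond}(B)\le2M^m\le2N^{\log_{16}M}$. By Lemma 2.1,

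$$k(\widetilde B,\tfrac12)\ge(m+1)16^m\ge\tfrac{15}{64}N\log_2N .$$

Finally, the only eigenvalue of $B^{-1}\widetilde B$ other than $1$ is its determinant, and this equals $\prod_{i\ge1}(1+\eta_i)^{n_i}\le1+\eta$. $\square$

## 4 Indefinite and normal matrices

The proof of Theorem 3.1(a) depends on the ordering of a positive spectrum. For general normal $B$ there is no such ordering, and $\widetilde B$ need not even be diagonalisable. We first reduce the problem to a weighted polynomial problem for $B$ alone, and then solve that problem.

### 4.1 Reduction to the unmodified matrix

The next lemma clears the poles of the resolvent of $\widetilde B$ with a perturbation determinant. This device is in the spirit of Nevanlinna's work [14], [15]. The lemma does not require normality.

**Lemma 4.1.** *Let (1) hold, with $\|B^{-1}\|=1$ and $\theta$ as in (4). Let $\Omega$ be a bounded open set that contains the spectrum of $B$, has piecewise smooth boundary $\Gamma$, and satisfies $0\notin\overline\Omega$. Put*

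$$\omega(z)=\max\{1,|z|\}\,\max\{1,\|(I-zB^{-1})^{-1}\|\}.$$

*If $0<\varepsilon<1$ and a residual polynomial $G$ satisfies*

$$\frac1{2\pi}\int_\Gamma|G(z)|\,\big(3\theta\omega(z)\big)^{r+1}\max\{1,|z|^{-1}\}\,|dz|\le\frac\varepsilon2, \tag{10}$$

*then $k(\widetilde B,\varepsilon)\le\deg G$.*

*Proof.* Put $Z(z)=(I-zB^{-1})^{-1}$ and $W(z)=z(\widetilde B^{-1}-B^{-1})Z(z)$. Then $W$ has rank at most $r$, its norm is at most $2\theta\omega$, and

$$I-z\widetilde B^{-1}=(I-W(z))(I-zB^{-1}).$$

The function $d(z)=\det(I-W(z))$ is rational and bounded at infinity, and $d(0)=1$. Both $d$ and

$$\Phi(z)=d(z)(zI-\widetilde B)^{-1}=-\widetilde B^{-1}Z(z)\operatorname{adj}(I-W(z))$$

have poles only at eigenvalues of $B$. At most $r$ singular values of $I-W$ exceed $1$, and none exceeds $3\theta\omega$. The norm of the adjugate is the product of the $n-1$ largest singular values. Hence

$$|d|\le(3\theta\omega)^r,\qquad\|\Phi\|\le(3\theta\omega)^{r+1}.$$

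Let $q$ be the polynomial part of $Gd$, so that $\deg q\le\deg G$ and $Gd-q=O(1/z)$ at infinity. In Cauchy's formulae for $q(\widetilde B)$ and $q(0)$ on a large circle we may replace $q$ by $Gd$, since the integrands change by $O(z^{-2})$. Deforming the circle then gives

$$q(\widetilde B)=\frac1{2\pi \mathrm i}\int_\Gamma G(z)\Phi(z)\,dz,\qquad q(0)=1+\frac1{2\pi \mathrm i}\int_\Gamma\frac{G(z)d(z)}z\,dz .$$

By (10), $\|q(\widetilde B)\|\le\varepsilon/2$ and $|q(0)|\ge1/2$. The polynomial $q/q(0)$ proves the claim. $\square$

### 4.2 A damping polynomial

We shall take $\Gamma$ to be a level curve of a good residual polynomial $p$ for $B$. This curve may pass extremely close to the spectrum, so no fixed power of $p$ can compensate for the weight $\omega$. We will see that $\omega$ is large only at points that are separated from the origin by large values of $|p|$. The aim of this subsection is to damp such points.

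We use two classical facts about a nonconstant polynomial $p$ of degree at most $N$. First, Pommerenke [17] proved that $\max_K|p'|\le eN^2\max_K|p|/(2\operatorname{cap}K)$ on a compact connected set $K$ of positive logarithmic capacity. Since $\operatorname{cap}K\ge\operatorname{diam}(K)/4$ [18, Section 5.3], this gives

$$\max_K|p'|\le\frac{2eN^2}{\operatorname{diam}K}\max_K|p| . \tag{11}$$

Second, a line meets a level curve $\{|p|=T\}$ in at most $2N$ points. By Crofton's formula, for every compact set $K$,

$$\operatorname{length}\big(K\cap\{|p|=T\}\big)\le\pi N\operatorname{diam}K . \tag{12}$$

**Lemma 4.2.** *Let $K$ be compact and connected with positive diameter, and let $|p|\le T$ on $K$. If $\zeta\in K$, $z\in\mathbb C$ and $|p(z)-p(\zeta)|\ge\alpha T$ with $0<\alpha\le1$, then*

$$|z-\zeta|\ge\frac{\alpha\operatorname{diam}K}{11N^2}.$$

*Proof.* Apply (11) to the successive derivatives of $p$ and sum the Taylor series at $\zeta$. This gives $1+\alpha\le\exp(2eN^2|z-\zeta|/\operatorname{diam}K)$. Now use $\log(1+\alpha)\ge\alpha/2$ and $4e<11$. $\square$

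For a residual polynomial $p$ and $T\ge1$, let $K_T$ be the connected component of $\{|p|\le T\}$ that contains $0$. Define

$$\tau(z)=\min\{T\ge1:z\in K_T\}.$$

The minimum exists because a nested intersection of compact connected sets is connected.

**Lemma 4.3 (Damping).** *For every residual polynomial $p$ of degree $N\ge1$ there is a residual polynomial $g$ with $\deg g\le CN\log2N$ and*

$$|g(z)|\le\frac{(2N)^C}{\tau(z)}\qquad\text{whenever }|p(z)|\le1 .$$

*Proof.* Write $p(z)=\prod_{j=1}^N(1-zy_j)$ with $|y_1|\ge\dots\ge|y_N|>0$, and put $U(\rho)=\sum_j\log^+(\rho|y_j|)$. Throughout the proof, $z$ is a point with $|p(z)|\le1$.

*Step 1: the size of $\tau$.* We claim that

$$U(|z|)-2N\le\log\tau(z)\le U(|z|)+N . \tag{13}$$

The upper bound holds because $|p|\le2^Ne^{U(|z|)}$ on the segment from $0$ to $z$. For the lower bound, note that $K_{\tau(z)}$ meets the circle of radius $s|z|$ about $0$ for each $s\in[0,1]$. Hence $\log\tau(z)\ge\sum_j\log\big|1-s|zy_j|\big|$. Integrate over $s$ and use

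$$\int_0^1\log|1-sa|\,ds=\Big(1-\frac1a\Big)\log|a-1|-1\ge\log^+a-2\qquad(a>0).$$

Choose $R$ with $U(R)=18N^2$. Then $U(2NR)\le19N^2$, and (13) gives

$$\log\tau(z)\ge16N^2\ \text{ if }|z|\ge R,\qquad \log\tau(z)\le20N^2\ \text{ if }|z|\le2NR . \tag{14}$$

*Step 2: moderate values of $\tau$.* Let $T\ge121N^6$, and suppose that $T$ is not the modulus of a critical value of $p$. Then $\partial K_T$ is smooth and $|p|=T$ on it. Hermite's interpolation formula [19], applied to the indicator function $\chi_T$ of $K_T$, gives the polynomial

$$G_T(z)=\frac1{2\pi \mathrm i}\int_{\partial K_T}\frac{p(\zeta)-p(z)}{p(\zeta)(\zeta-z)}\,d\zeta=\chi_T(z)-\frac{p(z)}{2\pi \mathrm i}\int_{\partial K_T}\frac{d\zeta}{p(\zeta)(\zeta-z)}$$

of degree less than $N$. Lemma 4.2 with $\alpha=1/2$ shows that $|\zeta-z|\ge\operatorname{diam}(K_T)/(22N^2)$ for $\zeta\in\partial K_T$. Together with (12), this yields

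$$|G_T(z)-\chi_T(z)|\le11N^3/T\le T^{-1/2}. \tag{15}$$

Put $T_i=T_0^{2^i}$, where $T_0\in[121N^6,122N^6]$ is chosen so that no $T_i$ is the modulus of a critical value. Let $i_*$ be the first index with $\log T_{i_*}\ge20N^2$, so that $i_*+1\le C\log2N$. Define

$$g_0(z)=\prod_{i=0}^{i_*}\frac{G_{T_i}(z)}{G_{T_i}(0)} .$$

Since $\sum_iT_i^{-1/2}\le1/10$, (15) gives $|g_0(z)|\le2$. If $T_{i-1}<\tau(z)\le T_i$ with $1\le i\le i_*$, then $z\notin K_{T_{i-1}}$, and the bound improves to $2T_{i-1}^{-1/2}=2T_i^{-1/4}$. Thus

$$|g_0(z)|\le2\ \text{ always},\qquad |g_0(z)|\le2\big(T_0/\tau(z)\big)^{1/4}\ \text{ if }|z|\le2NR . \tag{16}$$

*Step 3: large values of $\tau$.* Let $j_0\ge1$ be the number of indices with $|y_j|\ge1/(NR)$. Let $\mathcal J$ be the set of those numbers $j_0,2j_0,4j_0,\dots$ that do not exceed $N$. Then $|\mathcal J|\le\log_22N\le N$. Put

$$F_j(z)=\prod_{l>j}(1-zy_l),\qquad g_1=\prod_{j\in\mathcal J}F_j .$$

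We always have $|F_j(z)|\le3^N$. Indeed, either all factors of $F_j(z)$ have modulus at most $3$, or $|zy_{j+1}|>2$. In the second case all the omitted factors of $p(z)$ have modulus at least $1$, and $|F_j(z)|\le|p(z)|\le1$. We distinguish three ranges of $|z|$.

If $|z|\le R$, then $|zy_l|<1/N$ for $l>j_0$. Hence $|g_1(z)|\le e^{|\mathcal J|}\le(2N)^2$.

If $R<|z|<2NR$, then $|g_1(z)|\le3^{N^2}\le e^{2N^2}\le\tau(z)^{1/8}$ by (14).

If $|z|\ge2NR$, let $\nu\ge j_0$ be the number of indices with $|zy_l|\ge2$, and choose $j\in\mathcal J$ with $\nu/2<j\le\nu$. For $l\le\nu$ we have $|1-zy_l|\ge|zy_l|/2\ge1$, and these lower bounds are nonincreasing in $l$. Since $|p(z)|\le1$,

$$\log|F_j(z)|\le-\frac12\sum_{l\le\nu}\log\frac{|zy_l|}2\le-\frac{U(|z|)-N}2\le-\frac12\log\tau(z)+N .$$

The other factors of $g_1$ contribute at most $e^{2N^2}$. By (14), $|g_1(z)|\le\tau(z)^{-1/4}$.

In each range, (16) now gives

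$$|g_0(z)g_1(z)|\le2(2N)^2\,T_0^{1/4}\,\tau(z)^{-1/8}.$$

The polynomial $g=(g_0g_1)^8$ has degree at most $8N(i_*+1+|\mathcal J|)$ and satisfies the required bound. $\square$

### 4.3 The general bound

**Theorem 4.1 (Delay for normal matrices).** *Let $B$ be normal and nonsingular, and let $\widetilde B$ be any nonsingular matrix satisfying (1). Let $0<\varepsilon\le1/2$ and $N=k(B,\varepsilon)$, and define $\theta$ by (4). Then*

$$k(\widetilde B,\varepsilon)\le C\,rN\left(\log2N+\frac{\log\theta}{\log(1/\varepsilon)}\right).$$

*Proof.* Scale both matrices so that $\|B^{-1}\|=1$. Let $p(z)=\prod_{j=1}^N(1-zy_j)$ satisfy $\|p(B)\|\le\varepsilon$. The reciprocals of the eigenvalues of $B$ lie in the closed unit disc. Projecting the $y_j$ onto this disc, we may assume that $|y_j|\le1$.

We apply Lemma 4.1 with $\Omega=\{|p|<\sqrt\varepsilon\}$. Let $z\in\Gamma$. Since $|p(z)|\ge1-N|z|$, we have $|z|\ge1/(4N)$.

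Put $T=\tau(z)$, so that $K_T$ contains $0$ and $z$. There is an eigenvalue $\lambda$ of $B$ with $|\lambda|=1$, and $|p(\lambda)-p(0)|\ge1/2$. Lemma 4.2 with $\alpha=1/(2T)$ gives

$$|z|\le\operatorname{diam}K_T\le22N^2T .$$

For every eigenvalue $\lambda$ of $B$ we have $|p(\lambda)-p(z)|\ge\sqrt\varepsilon-\varepsilon\ge\sqrt\varepsilon/4$. Lemma 4.2, now with $z$ as the point of $K_T$, gives

$$|\lambda-z|\ge\frac{\sqrt\varepsilon\,|z|}{44N^2T}.$$

Since $B$ is normal, $\|(I-zB^{-1})^{-1}\|=\max_\lambda|\lambda|/|\lambda-z|\le45N^2T/\sqrt\varepsilon$. Consequently

$$\omega(z)\le990\,N^4\tau(z)^2/\sqrt\varepsilon .$$

With $g$ from Lemma 4.3, it follows that $|g^2p|\,\omega\le(2N)^C$ on $\Gamma$.

Take $G=(g^2p)^{r+3}p^m$. The integrand in (10) is at most

$$(2N)^{Cr}(3\theta)^{r+1}\varepsilon^{m/2}\max\{1,|z|\}^{-2}.$$

Applying (12) to the discs of radii $1,2,4,\dots$ shows that $\int_\Gamma\max\{1,|z|\}^{-2}|dz|\le10\pi N$. Therefore (10) holds for an integer

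$$m\le3+Cr\,\frac{\log2N+\log\theta}{\log(1/\varepsilon)} .$$

Since $\deg G\le CrN\log2N+mN$ and $\log(1/\varepsilon)\ge\log2$, the result follows. $\square$

**Remark 4.1.** The matrices in Theorem 3.1(b) have $\theta=1$, so the term $rN\log2N$ is sharp for all $r$, $N$ and $\varepsilon$. The term with $\theta$ is the familiar cost of small outlying eigenvalues [1]. If both matrices are normal, their roles can be exchanged. Hence, when the norms of their inverses are comparable, a modification of rank $r$ can neither delay nor accelerate the solver by more than a factor of $r$ times a logarithm.

## 5 Nonnormal matrices

Without normality the logarithmic factor has to be replaced by a linear one.

**Theorem 5.1 (Delay for ideal GMRES).** *Let $0<\varepsilon\le1/2$.*

*(a) Let $B,\widetilde B$ be nonsingular and satisfy (1). With $N=k(B,\varepsilon)$ and $\kappa=\operatorname{cond}(B)$,*

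$$k(\widetilde B,\varepsilon)\le C\,rN\left(1+\frac{N\log2\kappa+\log\theta}{\log(1/\varepsilon)}\right).$$

*(b) There is an absolute constant $c>0$ with the following property. For every $r$ and every even $N\ge c^{-1}\log(1/\varepsilon)$ there are matrices satisfying (1), with condition numbers at most $17$ and $\theta\le4$, such that*

$$k(B,\varepsilon)\le N,\qquad k(\widetilde B,\delta)\ge\frac{c\,rN^2}{\log(1/\varepsilon)}\quad\text{for all }\delta<1 .$$

*Proof of (a).* Scale so that $\|B^{-1}\|=1$ and $\|B\|=\kappa$. Let $p(z)=\prod_{j=1}^N(1-zy_j)$ satisfy $\|p(B)\|\le\varepsilon$. If $|y_j|\ge2$, then $\|(I-y_jB)^{-1}\|\le1$ and this factor could be dropped, contrary to the minimality of $N$. So all $|y_j|<2$.

Take $\Omega=\{|p|<\sqrt\varepsilon,\ |z|<2\kappa\}$. On $\Gamma$ we have $|z|\ge1/(8N)$, and by (12) the length of $\Gamma$ is at most $8\pi N\kappa$. If $|z|=2\kappa$, then $\|(zI-B)^{-1}\|\le1/\kappa$. At the other points of $\Gamma$ we have $|p(z)|=\sqrt\varepsilon$, and telescoping the product gives

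$$p(z)I-p(B)=(zI-B)Q,\qquad\|Q\|\le2N(5\kappa)^{N-1}.$$

The left side has an inverse of norm at most $4/\sqrt\varepsilon$. Hence $|p|\,\omega\le(2\kappa)^{CN}$ on all of $\Gamma$. Thus $G=p^{r+1+m}$ satisfies (10) for an integer $m\le3+Cr(N\log2\kappa+\log\theta)/\log(1/\varepsilon)$. $\square$

*Proof of (b).* Write $N=2s$, and let $m$ be the largest odd integer with $(8/\varepsilon)^m\le2^{s-3}$. If $c$ is small enough, then $m\ge2cN/\log(1/\varepsilon)$.

On a space with orthonormal basis $e_{l,j}$, $1\le l\le m$, $0\le j<N$, define

$$B_0e_{l,j}=\begin{cases}2e_{l,j+1},&0\le j<s,\\ \tfrac12e_{l,j+1},&s\le j<N-1,\\ \tfrac12(e_{l,0}+\varepsilon e_{l+1,0}),&j=N-1,\end{cases}$$

where $e_{m+1,j}=0$. Then $\|B_0\|\le2$ and $2\le\|B_0^{-1}\|\le4$. Also $B_0^Ne_{l,j}=e_{l,j}+\varepsilon e_{l+1,j}$, so $\|I-B_0^N\|\le\varepsilon$. Summing the Neumann series gives, with $w=z^s$,

$$e_{l,s-1}^*(zI-B_0)^{-1}e_{1,0}=\frac{2^{s-1}\varepsilon^{l-1}w}{(w^2-1)^l}. \tag{17}$$

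Let $|\beta|=1$ and $\beta\ne\pm1$. Since $m$ is odd, the squares of the $m$ solutions of $w^m=\beta$ are the vertices of a regular $m$-gon on the unit circle, and none of them equals $1$. Let $f$ be the polynomial of degree less than $m$ with $f(w^2)=(w^2-1)^m/w$ at these solutions. By discrete Fourier inversion its coefficients have modulus at most $2^m$. Hence

$$f(y)=\sum_{l=1}^mc_l(y-1)^{m-l},\qquad|c_l|\le4^m .$$

Put

$$B_\beta=B_0+e_{1,0}\sum_{l=1}^mc_l\,2^{1-s}\varepsilon^{1-l}e_{l,s-1}^* .$$

The modification has rank one and norm at most $(8/\varepsilon)^m2^{-s}\le1/8$. Thus $\|B_\beta\|\le17/8$ and $\|B_\beta^{-1}\|\le8$. By (17),

$$\frac{\det(zI-B_\beta)}{\det(zI-B_0)}=1-\frac{wf(w^2)}{(w^2-1)^m},$$

so every solution of $z^{sm}=\beta$ is an eigenvalue of $B_\beta$.

Let $B$ be the direct sum of $r$ copies of $B_0$. Let $\widetilde B$ be the direct sum of the $B_\beta$ over the $r$ solutions of $\beta^r=\mathrm i$. With $D=rsm$, all solutions of $z^D=\mathrm i$ are eigenvalues of $\widetilde B$. A residual polynomial $q$ of degree less than $D$ has mean value $1$ over these points, and so $\|q(\widetilde B)\|\ge1$. $\square$

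**Remark 5.1.** Part (b) concerns ideal GMRES, but it also restricts GMRES itself. Ball [2] proved that for unit vectors $y_1,\dots,y_D\in\mathbb C^n$ there is a unit vector $b$ with $|y_j^*b|\ge D^{-1/2}$ for all $j$. Take the $y_j$ to be left eigenvectors for the $D$ eigenvalues above. For this $b$ the GMRES residual is at least $D^{-1/2}$ before step $D$.

## 6 Application to inexact inverse iteration

Let $A$ and $P=LL^*$ be Hermitian positive definite, and let $\sigma\in\mathbb R$ not be an eigenvalue of $A$. For a unit vector $x$ put $\lambda=x^*Ax$ and $s=Ax-\lambda x$. With $u$ as in (2) and $v=L^{-1}u$, assume that

$$u^*x\ne0,\qquad t:=1+\frac{v^*v}{u^*x}>0 . \tag{18}$$

Then $S=I+vv^*/(u^*x)$ has the eigenvalues $1$ and $t$, and $P_x=L_xL_x^*$ with $L_x=LS^{1/2}$. The standard and the tuned preconditioned matrices are

$$B=L^{-1}(A-\sigma I)L^{-*},\qquad B_x=S^{-1/2}BS^{-1/2}.$$

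The next theorem bounds the tuned inner iteration count by the worst-case count for the standard preconditioner, whatever the reason for the quality of that preconditioner. Interior shifts are included.

**Theorem 6.1.** *Assume (18) and $\lambda\ne\sigma$. Let $c>0$, choose $0<\varepsilon\le1/2$ with*

$$\varepsilon\le\frac{c\,|\lambda-\sigma|}{\operatorname{cond}(L_x)(1+\|B_x\|)},$$

*and put $N=k(B,\varepsilon)$. Then MINRES, preconditioned by $P_x$ and started from zero, finds $y$ with $\|x-(A-\sigma I)y\|\le c\|s\|$ in at most*

$$1+CN\left(\log2N+\frac{\log^+t}{\log(1/\varepsilon)}\right)$$

*iterations. If $\sigma<\lambda_{\min}(A)$ and $u^*x<0$, then $1+D_1(N)$ iterations suffice.*

*Proof.* Put $b=L_x^{-1}x$. From $P_xx=\lambda x+s$ we obtain $P_x^{-1}x=(x-P_x^{-1}s)/\lambda$. As in [8, Lemma 3.1], multiplication by $L_x^{-1}(A-\sigma I)$ leads to

$$\Big(I-\frac{\lambda}{\lambda-\sigma}B_x\Big)b=\frac{(B_x-I)L_x^{-1}s}{\lambda-\sigma}.$$

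After $1+k(B_x,\varepsilon)$ iterations, the preconditioned residual is therefore at most $\varepsilon$ times the norm of the right side. Multiplying by $\|L_x\|$ gives the required accuracy.

Now $B_x-B$ has rank at most two, and $\|B_x^{-1}\|\le\max\{1,t\}\|B^{-1}\|$. The first bound follows from Theorem 4.1.

Under the additional assumptions, $B$ is positive definite and $S\le I$. Then $B_x$ has the same spectrum as $B^{1/2}S^{-1}B^{1/2}$, which exceeds $B$ by a positive semidefinite matrix of rank one. Theorem 3.1(a) applies. $\square$

If the outer iterates converge to an eigenvector at which (18) holds, one $\varepsilon$ serves for all sufficiently late outer steps. The bounds are then uniform in the outer step.

One might hope that the special form of (2) excludes the examples of Section 3. It does not.

**Theorem 6.2.** *Let $B\le\widetilde B$ be Hermitian positive definite, with $\operatorname{rank}(\widetilde B-B)=1$ and $\lambda_{\max}(\widetilde B)>\lambda_{\max}(B)$. There are positive definite matrices $A,P$ and an eigenvector $x$ for the smallest eigenvalue of $A$ such that $A\le P_x\le P$, and such that $P^{-1}A$ and $P_x^{-1}A$ have the spectra of $B$ and $\widetilde B$, up to a common positive factor.*

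*Proof.* Scale so that $\lambda_{\max}(\widetilde B)=1$, and put $S=B^{1/2}\widetilde B^{-1}B^{1/2}$. Then $B\le S\le I$, the matrix $S-I$ has rank one, and $S^{-1}B$ is similar to $\widetilde B$. Choose $w\ne0$ with $Bw=Sw$. The vector $v=(B-I)w=(S-I)w$ is nonzero because $\lambda_{\max}(B)<1$. Hence $S=I+vv^*/(v^*w)$.

Let $\Pi$ be the orthogonal projector onto the orthogonal complement of $Bw$. For $\mu>0$, let $L$ be the positive definite square root of

$$\frac{ww^*}{w^*Bw}+\mu\Pi .$$

Put $A=LBL$, $P=L^2$ and $x=L^{-1}w$, with $w$ scaled so that $\|x\|=1$. Since $L^2Bw=w$, we have $Ax=x$. The other eigenvalues of $A$ tend to infinity with $\mu$, so $1$ is the smallest when $\mu$ is large. Finally, $u=Lv$ and $u^*x=v^*w$. Therefore $P_x=LSL$, and all the claims follow. $\square$

The hypotheses hold for the pairs constructed in Theorem 3.1(b) with $r=1$ and in Theorem 3.2. So, for $\sigma=0$, tuning can move the preconditioner closer to $A$, make it exact on the wanted eigenvector, and still raise the worst-case count from $N$ to $D_1(N)$. This statement concerns the worst right hand side for the tuned matrix, which need not be the one produced by inverse iteration.

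## 7 Conclusions and open questions

We have compared Krylov iteration counts before and after a modification of rank $r$, at the same tolerance and for arbitrary spectra. For normal matrices whose inverses do not grow substantially, the worst-case count increases by at most a factor of order $r\log2N$. This gives a quantitative form, valid also for interior shifts, to the expectation in [8] that tuning preserves the quality of a preconditioner. The logarithm cannot be removed. For positive definite matrices whose smallest eigenvalue does not decrease, the worst case is known exactly. For well conditioned nonnormal matrices the corresponding factor for ideal GMRES, at a fixed tolerance, has order $rN$.

Our Hermitian examples have extremely tight clusters, so they do not conflict with the good behaviour of tuning observed in practice. We have not tried to optimise the constant in Theorem 4.1. It remains open whether there is an exact formula like (7) for Hermitian indefinite matrices, and how the comparison changes in finite precision arithmetic.
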